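\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}

\title{Tight Query Bounds for Small-Support\\ Approximate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many payoffs a randomized algorithm must read in order to find an approximate equilibrium. In games with $n$ players and $m$ actions per player, we find an $\eps$-coarse correlated equilibrium of logarithmic support with $O\big(nm\,\eps^{-2}\log(n\eps^{-1}\log m)\big)$ queries, each of which returns one player's payoff. We prove a matching lower bound when $n\le m$ and $\eps$ lies between $m^{-\gamma}$ and a small constant, for any fixed $\gamma<1/2$. In particular, solving an $m\times m$ zero-sum game to small constant accuracy takes $\Theta(m\log\log m)$ queries. Thus the $O(m\log m)$ bound of Grigoriadis and Khachiyan (1995) can be improved, but not to $O(m)$.

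Combining our algorithm with a recent method of Chen et al., we show that $\Theta(m\log\log m)$ is also the query complexity of $\eps$-correlated equilibrium in general two-player games, for every sufficiently small fixed $\eps$. The equilibrium we find has the optimal support size $O(\log^2 m)$. In this last result the hidden constants are towers of height $O(1/\eps)$.
\end{abstract}

\section{Introduction}

Large games have approximate equilibria with very short descriptions. Alth\"ofer~\cite{A} proved this for zero-sum games. Babichenko, Barman and Peretz~\cite{BBP} proved it for coarse correlated equilibrium and for correlated equilibrium~\cite{Au}. In a two-player game with $m$ actions per player, and at fixed accuracy, these need only $O(\log m)$ and $O(\log^2 m)$ strategy profiles respectively. Both bounds are tight~\cite{A,SJFR}.

A short description is of limited use if one must examine the whole game to obtain it. Payoffs often come from a simulation or an experiment, and then the relevant cost is the number of payoffs examined. In this paper we ask how many payoffs have to be read before a small-support equilibrium can be found.

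The classical answer for zero-sum games is due to Grigoriadis and Khachiyan~\cite{GK}. Their randomized algorithm makes $O(m\eps^{-2}\log m)$ queries. It builds a support of size $O(\eps^{-2}\log m)$ one profile at a time, and evaluates every action against every new profile. No-regret learning extends this bound to coarse correlated equilibrium~\cite{CL}. Lower bounds of order $m/\eps^2$ are known for problems of this kind (see, e.g.,~\cite{CHW}), and we know of no earlier bound that is superlinear in $m$ at constant accuracy. For correlated equilibrium the gap is wider: the algorithms of Peng and Rubinstein~\cite{PR} and Dagan et al.~\cite{DDFG} give an upper bound of $m(\log m)^{O(1/\eps)}$.

We close these gaps (see Table~\ref{table}). At small constant accuracy, all three two-player problems have query complexity $\Theta(m\log\log m)$. For zero-sum games and coarse correlated equilibrium we also determine the dependence on $\eps$, for $\eps\ge m^{-\gamma}$ with $\gamma<1/2$ fixed, and on the number of players $n$, for $n\le m$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For correlated equilibrium our result is limited to two players, and it is tight only in its dependence on $m$ (Theorem~\ref{thm:ce}). The lower bound puts no restriction on the support, so insisting on a small support does not change the order of the cost.

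\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|}
\hline
$\eps$-Equilibrium & Earlier upper bound & This paper\\
\hline
Nash, zero-sum & $O\left(\frac{m}{\eps^2}\log m\right)$ & $\Theta\left(\frac{m}{\eps^2}\log\frac{\log m}{\eps}\right)$\\
\hline
Coarse correlated, $n$ players & $O\left(\frac{nm}{\eps^2}\log (nm)\right)$ & $\Theta\left(\frac{nm}{\eps^2}\log\frac{n\log m}{\eps}\right)$\\
\hline
Correlated, $n=2$, fixed $\eps$ & $m(\log m)^{O(1/\eps)}$ & $\Theta(m\log\log m)$\\
\hline
\end{tabular}
\caption{Randomized query complexity. The lower bounds assume $2\le n\le m$ and $m^{-\gamma}\le\eps\le\eps_0(\gamma)$, where $\gamma<1/2$ is fixed.}
\label{table}
\end{table}

The factor $\log\log m$ is the \emph{logarithm of the support size}. Because there are few small-support distributions, a small-support equilibrium of a random subgame leaves only polylogarithmically many profitable deviations in the full game. Hence the tests that look for deviations need to survive a union bound over polylogarithmically many actions, rather than over all $m$. Conversely, a game can hide logarithmically many deviations, each of which must be located before it can be neutralized.

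\paragraph{Related work.}
The principle that the solution of a random subproblem violates few constraints comes from Clarkson's linear programming algorithms~\cite{C}. The test we use to admit actions is Page's cumulative sum test~\cite{P}. Our lower bound combines two known phenomena. First, locating all of $\lambda$ biased coins costs an extra factor of $\log\lambda$; see~\cite{FRPU,KTAS}. Second, random games have no near-optimal strategies of very small support~\cite{A,KY,SJFR}.

The passage to correlated equilibrium relies on the work of Chen, Daskalakis, Farina, Golowich and Platanos~\cite{CDFGP}. They use support expansion and Ramsey's theorem to compute, in polynomial time for fixed $\eps$, a two-player $\eps$-correlated equilibrium that mixes a bounded number of product distributions. Their procedure solves linear programs built from the full payoff matrices. The expansion scheme and its termination argument in Section~\ref{sec:ce} are theirs; our contribution there is to carry out each step with $O(m\log\log m)$ queries. For query complexity in games with many players and few actions, see~\cite{HN,GR}.

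\section{Preliminaries}

A game has players $[n]=\{1,\dots,n\}$, each with action set $[m]$, where $n,m\ge2$. Smaller action sets can be padded with duplicate actions. The set of profiles is $A=[m]^n$, and the payoffs $u_i:A\to[0,1]$ extend to distributions by expectation. We write $\Delta(B)$ for the set of distributions over $B$. As in~\cite{BBP}, the uniform distribution on a multiset of $k$ elements is called \emph{$k$-uniform}.

\begin{definition}
Let $R^i_j(a)=u_i(j,a_{-i})-u_i(a)$. The \emph{regret} of the pair $(i,j)$ under $\mu\in\Delta(A)$ is $\E_{a\sim\mu}[R^i_j(a)]$. If all these regrets are at most $\eps$, then $\mu$ is an \emph{$\eps$-coarse correlated equilibrium} ($\eps$-CCE).
\end{definition}

\begin{definition}
We call $\mu\in\Delta(A)$ an \emph{$\eps$-correlated equilibrium} ($\eps$-CE) if $\E_{a\sim\mu}[u_i(f(a_i),a_{-i})-u_i(a)]\le\eps$ for all players $i$ and switching rules $f:[m]\to[m]$.
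\end{definition}

Every $\eps$-CE is an $\eps$-CCE. An \emph{$\eps$-Nash equilibrium} is an $\eps$-CCE that is a product distribution. We call a two-player game \emph{zero-sum} if $u_1+u_2=1$. If $x,y$ are the marginals of an $\eps$-CCE of a zero-sum game, then adding the two players' inequalities gives
\begin{equation}\label{eq:gap}
\max_j u_1(j,y)-\min_j u_1(x,j)\le2\eps .
\end{equation}
In particular, $(x,y)$ is a $2\eps$-Nash equilibrium.

A \emph{query} names a player $i$ and a profile $a$, and returns $u_i(a)$. For a fixed number of players, returning all the payoffs at $a$ would change the bounds only by a constant factor. Algorithms are randomized and adaptive. We count their queries in the worst case, and unless stated otherwise they must succeed with probability at least $2/3$ on every game.

A \emph{noisy query} returns a fresh random value in $[0,1]$ whose mean is $u_i(a)$. Ordinary queries are a special case. Our main algorithm works with noisy queries, which is needed in Section~\ref{sec:ce}. Our lower bound holds for ordinary queries.

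We use the classical algorithm as a subroutine, in the following form. Its standard proof is in Appendix~\ref{app:hedge}.

\begin{lemma}\label{lem:hedge}
Let $B_1,\dots,B_n\subseteq[m]$ be nonempty, let $\delta,\beta\in(0,1)$, and let $T\ge32\delta^{-2}\ln(nm/\beta)$ be an integer. With $T\sum_i|B_i|$ noisy queries one can compute a $T$-uniform distribution on $\prod_iB_i$ under which, with probability at least $1-\beta$, every pair $(i,j)$ with $j\in B_i$ has regret at most $\delta$.
\end{lemma}

\section{Coarse Correlated Equilibrium}

\subsection{Computation}

\begin{theorem}\label{thm:upper}
Let $\eps,\beta\in(0,1/2]$ and let $k\ge50\eps^{-2}\ln(5nm/\beta)$ be an integer. There is a randomized algorithm that makes
\[
O\left(\frac{nm}{\eps^2}\,\log\frac{n\log m}{\eps\beta}\right)
\]
noisy queries to an $n$-player $m$-action game and outputs, with probability at least $1-\beta$, a $k$-uniform $\eps$-CCE.
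\end{theorem}

\begin{proof}
Set
\[
\delta=\frac{\eps}{5},\qquad
T=\left\lceil\frac{32}{\delta^2}\ln\frac{5nm^2}{\beta}\right\rceil,\qquad
W=\frac{nT}{\beta},\qquad
s=\left\lceil\frac{10\ln W}{\delta^2}\right\rceil .
\]
Since $\ln W=O\big(\log\frac{n\log m}{\eps\beta}\big)$, we may use $O(nms)$ queries.

It is enough to find a $4\delta$-CCE with probability at least $1-4\beta/5$. We then draw $k$ independent profiles from it, as in~\cite{BBP}, which takes no queries. By Hoeffding's inequality, their empirical distribution fails to be a $5\delta$-CCE with probability at most $nm\,e^{-k\delta^2/2}\le\beta/5$.

If $m\le W^{10}$, then $T=O(s)$ and we apply Lemma~\ref{lem:hedge} to the whole game. So assume $m>W^{10}$. This implies $s\le T\le m$.

\medskip\noindent\emph{The algorithm.}
Select each pair $(i,j)$ independently with probability $1/T$. Let $B_i$ consist of action $1$ and the selected actions of player $i$. Give each pair a counter $Z(i,j)=0$. In each round $t=1,\dots,s$ do the following.
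\begin{enumerate}
\item If $\sum_i|B_i|>4nm/T$, abort. Otherwise apply Lemma~\ref{lem:hedge} to the current sets $B_i$, obtaining a $T$-uniform distribution $\mu_t$. Denote by $r_t(i,j)$ the regret of $(i,j)$ under $\mu_t$.
\item \emph{Probe} every pair $(i,j)$ with $j\notin B_i$. That is, draw one profile from $\mu_t$ and use two queries to get an unbiased estimate $X_t(i,j)\in[-1,1]$ of $r_t(i,j)$. Then update
\[
Z(i,j)\leftarrow\max\{0,\;Z(i,j)+X_t(i,j)-\delta\}.
\]
If now $Z(i,j)>\delta s$, add $j$ to $B_i$ permanently.
\end{enumerate}
The output is $\mu=\frac1s\sum_t\mu_t$. Each round takes at most $4nm+2nm$ queries, as required. It remains to show that, with probability at least $1-4\beta/5$, the algorithm does not abort and $\mu$ is a $4\delta$-CCE.

\medskip\noindent\emph{Few deviations are ever profitable.}
Let $\mathcal E_1$ be the event that all calls to Lemma~\ref{lem:hedge} succeed. Each call fails with probability at most $\beta/(5m)$, so $\mathcal E_1$ fails with probability at most $\beta/5$.

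Let $\mathcal E_2$ be the event that the following holds for every player $i$ and every $T$-uniform $\nu\in\Delta(A)$: if more than $nT^3$ actions of $i$ have regret above $\delta$ under $\nu$, then one of them was selected initially. There are at most $m^{nT}$ choices of $\nu$, and $\ln m\le T/2$. Hence $\mathcal E_2$ fails with probability at most
\[
n\,m^{nT}(1-1/T)^{nT^3}\le n\,e^{-nT^2/2}\le\beta/5 .
\]

Say that $(i,j)$ becomes a \emph{suspect} in the first round $t$ with $r_t(i,j)>\delta$. The algorithm does not know the suspects. On $\mathcal E_1\cap\mathcal E_2$, each round creates at most $nT^3$ suspects per player, so there are at most $n^2T^4$ suspects in total.

\medskip\noindent\emph{The suspects are measured accurately.}
Let $D_t(i,j)=X_t(i,j)-r_t(i,j)$ if $(i,j)$ is probed in round $t$, and let $D_t(i,j)=0$ otherwise. Say that $(i,j)$ is \emph{misread from round $\tau$} if
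\[
\Big|\sum_{\ell=\tau}^{t}D_\ell(i,j)\Big|>\delta s\qquad\text{for some }t\in\{\tau,\dots,s\}.
\]
The $D_\ell(i,j)$ are martingale differences, each confined to an interval of length $2$. Condition on everything that precedes the probes of round $\tau$, including $\mu_\tau$. By the maximal form of the Azuma--Hoeffding inequality, the conditional probability that $(i,j)$ is misread from round $\tau$ is at most
\begin{equation}\label{eq:misread}
2e^{-\delta^2s/2}\le2W^{-5}.
\end{equation}

List the suspects in order of appearance, breaking ties in a fixed way. Let $\mathcal E_3$ be the event that none of the first $n^2T^4$ suspects is misread from the round in which it became a suspect. Whether a pair joins this list in round $\tau$, and in which position, is determined before the probes of round $\tau$. So \eqref{eq:misread} applies to each position, and $\mathcal E_3$ fails with probability at most $2n^2T^4W^{-5}\le\beta/5$.

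\medskip\noindent\emph{The subgame stays small.}
Let $\mathcal E_4$ be the event that at most $2nm/T$ pairs are selected initially and at most $nm/T$ pairs are misread from some round. By Chebyshev's inequality, the first condition fails with probability at most $T/(nm)\le\beta/10$. By \eqref{eq:misread} and Markov's inequality, the second fails with probability at most $2sTW^{-5}\le\beta/10$.

From now on assume that $\mathcal E_1,\dots,\mathcal E_4$ all hold. Suppose that $j$ is added to $B_i$ in round $t$, and let $\tau\le t$ be the last round that began with $Z(i,j)=0$. Then $\sum_{\ell=\tau}^t(X_\ell(i,j)-\delta)>\delta s$. Therefore $(i,j)$ is a suspect or is misread from round $\tau$. It follows that at all times
\[
\sum_i|B_i|\le n+\frac{2nm}{T}+n^2T^4+\frac{nm}{T}\le\frac{4nm}{T},
\]
where we used $m>W^{10}$. So the algorithm does not abort.

\medskip\noindent\emph{The regrets are small.}
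Fix a pair $(i,j)$ and omit it from the notation. If it never becomes a suspect, its regret under $\mu$ is at most $\delta$. Otherwise suppose that it becomes a suspect in round $\tau$. By $\mathcal E_1$ we have $j\notin B_i$ at that time, so the pair is probed in round $\tau$. Let $t\ge\tau$ be the last round in which it is probed. We have $r_\ell\le\delta$ for $\ell<\tau$ by the choice of $\tau$, and for $\ell>t$ because then $j\in B_i$.

Before round $t$ the counter is at most $\delta s$, so after round $t$ it is at most $\delta s+1$. At that point it is also at least $\sum_{\ell=\tau}^t(X_\ell-\delta)$. By $\mathcal E_3$,
\[
\sum_{\ell=\tau}^t(r_\ell-\delta)\le(\delta s+1)+\delta s\le3\delta s .
\]
Thus $\sum_{\ell=1}^s r_\ell\le4\delta s$, and $\mu$ is a $4\delta$-CCE.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1/2)$ there are $c,\eps_0,m_0>0$ with the following property. Let $m\ge m_0$, $2\le n\le m$ and $m^{-\gamma}\le\eps\le\eps_0$. Every randomized algorithm that finds an $\eps$-CCE of each $n$-player $m$-action game with probability at least $1/10$ makes at least
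\[
c\,\frac{nm}{\eps^2}\,\ln\frac{n\ln m}{\eps}
\]
queries. For $n=2$ this holds already for zero-sum games with payoffs in $\{0,1\}$.
\end{theorem}

Throughout this subsection $m$ is sufficiently large in terms of $\gamma$. Put $\alpha=(1-2\gamma)/10$ and $\eps_0=\alpha/288$, and define
\begin{gather*}
\theta=12\eps,\qquad d=\lfloor m/2\rfloor,\qquad N=\lceil m^{1-2\alpha}\rceil,\\
\lambda=\frac{\alpha\ln m}{8\theta},\qquad \kappa=n\lambda,\qquad
q=\left\lfloor\frac{\alpha\ln\kappa}{200\,\theta^2}\right\rfloor .
\end{gather*}
Then $\theta\le1/240$, $3\ln m\le\lambda\le\sqrt m$, $\kappa\le m^2$ and $1\le q\le N\le m$.

We draw a matrix $M\in\{-1,1\}^{d\times N}$ as follows. Each row $i$ independently receives a \emph{bias} $\theta_i$. It equals $\theta$ with probability $\lambda/d$, equals $-\theta$ with probability $\lambda/d$, and is $0$ otherwise. Given the biases, the entries are independent and $\E[M_{ij}]=\theta_i$.

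In the zero-sum game defined by $M$, the first player chooses a row $i$ and a sign $\sigma$, the second chooses a column $j$, and the first receives $(1+\sigma M_{ij})/2$. The second player thus seeks $y\in\Delta([N])$ with $\|My\|_\infty$ small. Call $y$ \emph{spread} if every set of at most $q$ columns has $y$-mass less than $1/2$. The next lemma says that all the biases can be cancelled at once, and that only spread strategies come close to doing so.

\begin{lemma}\label{lem:good}
With probability at least $1-2m^{-2}$, the matrix $M$ has both of the following properties.
\begin{enumerate}
\item[(a)] Some $y\in\Delta([N])$ satisfies $\|My\|_\infty\le\eps$.
\item[(b)] Every $y\in\Delta([N])$ with $\|My\|_\infty\le5\eps$ is spread.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chernoff's bound, more than $4\lambda$ rows are biased with probability at most $e^{-2\lambda/3}\le m^{-2}$. Condition on biases with at most $4\lambda$ nonzero values.

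(a) Give column $j$ the weight $w_j=\prod_i(1+\theta_iM_{ij})^{-1}$. This is the density of the uniform distribution on $\{-1,1\}^d$ with respect to the law of the column. Hence $\E[w_j]=1$ and $\E[w_jM_{ij}]=0$ for every row $i$. The columns are independent, and
\[
0<w_j\le(1-\theta)^{-4\lambda}\le e^{8\theta\lambda}=m^\alpha .
\]
By Hoeffding's inequality, each of the $d+1$ events
\[
\sum_jw_j<\frac N2,\qquad\qquad\Big|\sum_jw_jM_{ij}\Big|>\frac{\eps N}2\quad(i\in[d])
\]
has probability at most $2\exp(-\eps^2Nm^{-2\alpha}/8)\le2\exp(-m^{6\alpha}/8)$. If none of them occurs, then $y=w/\sum_jw_j$ satisfies (a).

(b) We use the block argument for Rademacher sums of~\cite{MS}. Fix $y\in\Delta([N])$ that gives mass at least $1/3$ to a set of at most $q$ columns. Split this set into blocks of size at most $\ell=\lfloor1/(9\theta^2)\rfloor$, using at most
\[
18q\theta^2+1\le0.18\,\alpha\ln m+1
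\]
blocks. Consider an unbiased row $i$ and a block $B$. The sum $S=\sum_{j\in B}y_jM_{ij}$ is symmetric, and $\E S^4\le3(\E S^2)^2$. By the Paley--Zygmund inequality, with probability at least $3/32>e^{-3}$ we have
\[
S\ge\frac12\Big(\sum_{j\in B}y_j^2\Big)^{1/2}\ge\frac{1}{2\sqrt\ell}\sum_{j\in B}y_j .
\]
The columns outside the blocks contribute a nonnegative amount with probability at least $1/2$. These events are independent, so they all occur with probability at least $\frac12e^{-3}m^{-0.54\alpha}\ge m^{-\alpha}$. When they do, $(My)_i\ge1/(6\sqrt\ell)\ge6\eps$. There are at least $m/3$ unbiased rows, so
\[
\Pr\big(\|My\|_\infty<6\eps\big)\le\exp(-m^{1-\alpha}/3).
\]

Apply this to all such $y$ whose coordinates are multiples of $m^{-2}$. There are at most $(m^2+1)^N=\exp(O(m^{1-2\alpha}\log m))$ of them. Hence, except with probability $\exp(-m^{1-\alpha}/4)$, they all satisfy $\|My\|_\infty\ge6\eps$. Every distribution that is not spread is within $\ell_1$-distance $N/m^2<\eps$ of one of them, which gives (b).

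The failure probabilities in (a) and (b) sum to less than $m^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Group the players into $\lfloor n/2\rfloor$ pairs; a leftover player gets constant payoffs. Each pair plays the zero-sum game of its own independent copy of $M$, padded to $m$ actions. A query reveals at most one matrix entry. Let $R=\lfloor n/2\rfloor d$ be the total number of rows.

We show that a deterministic algorithm making at most $Rq/2$ queries succeeds on this random game with probability less than $1/10$. By averaging over the coins, the same holds for randomized algorithms. This proves the theorem, since $Rq/2$ has the stated order.

The output of the algorithm determines, for each matrix, the marginal $y$ of its column player. With probability at least $1-1/m$, all the matrices satisfy Lemma~\ref{lem:good}. In that case \eqref{eq:gap} and property (a) show that a correct output has $\|My\|_\infty\le\eps+4\eps$ for each matrix. By property (b), a correct output then satisfies the following condition:
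\begin{equation}\label{eq:success}
\text{for each matrix, $y$ is spread and }\|My\|_\infty\le5\eps .
\end{equation}
We bound the probability of \eqref{eq:success} under the original distribution, without conditioning on Lemma~\ref{lem:good}.

\medskip\noindent\emph{Many rows remain undecided.}
Assume that no entry is queried twice. Call a row \emph{undecided} if at most $q$ of its entries were queried and their sum has absolute value at most $\theta q+10\sqrt q$. This depends only on the transcript of queries and answers.

Given its bias, the entries of a row are independent and identically distributed. We may therefore generate them in advance as a sequence, and hand them out in the order in which the row is queried. By Kolmogorov's inequality, with probability at least $0.99$ the first $q$ partial sums of this sequence all have absolute value at most $\theta q+10\sqrt q$. By Markov's inequality, with probability at least $0.96$ this fails for at most $R/4$ rows. At most $R/2$ rows receive more than $q$ queries. So with probability at least $0.96$ there are at least $R/4$ undecided rows.

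\medskip\noindent\emph{An undecided row may have either bias.}
Condition on a transcript with at least $R/4$ undecided rows for which every $y$ is spread. This conditioning only fixes the values of certain entries. The rows thus remain independent, and given $\theta_i$ the unqueried entries of row $i$ remain independent with mean $\theta_i$.

Let $i$ be an undecided row and let $Q$ be its set of queried columns. The likelihood ratio of bias $\pm\theta$ against bias $0$ is $L_\pm=\prod_{j\in Q}(1\pm\theta M_{ij})$. Since $|\ln(1+z)-z|\le z^2$ for $|z|\le1/2$, and $\theta^2q\le(\ln\kappa)/2000$,
\[
|\ln L_\pm|\le2\theta^2q+10\,\theta\sqrt q\le\tfrac14\ln\kappa .
\]
By Bayes' rule, each of the biases $\theta$ and $-\theta$ has conditional probability at least
\[
\frac\lambda d\cdot\frac{\min\{L_+,L_-\}}{\max\{1,L_+,L_-\}}\ge\frac{\lambda}{d\sqrt\kappa}.
\]

\medskip\noindent\emph{One of these rows defeats the output.}
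Choose a sign $\sigma$ with $\sigma\sum_{j\in Q}y_jM_{ij}\ge0$, and suppose that $\theta_i=\sigma\theta$. Since $y$ is spread, the variable $U=\sigma\sum_{j\notin Q}y_jM_{ij}$ has mean greater than $\theta/2=6\eps$.

Let $V=U-\E U$. Each centered entry has kurtosis $(1+3\theta^2)/(1-\theta^2)\le3$, so $\E V^4\le3(\E V^2)^2$. The H\"older and Cauchy--Schwarz inequalities give
\[
\sqrt{\E V^2/3}\le\E|V|=2\,\E\max\{V,0\}\le2\sqrt{\E V^2\cdot\Pr(V>0)} .
\]
Hence $V>0$ with probability at least $1/12$, and in that case $|(My)_i|>6\eps$.

So the undecided rows violate \eqref{eq:success} independently, each with probability at least $\lambda/(12d\sqrt\kappa)$. As $R\ge nd/3$, the probability that none of them does is at most
\[
\exp\Big(-\frac R4\cdot\frac{\lambda}{12d\sqrt\kappa}\Big)\le\exp\big(-\sqrt\kappa/144\big).
\]
Altogether, the algorithm succeeds with probability at most $1/m+0.04+\exp(-\sqrt\kappa/144)$. Since $\kappa\ge\ln m$, this is less than $1/10$ for large $m$.
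\end{proof}

The two theorems, together with \eqref{eq:gap}, give the following.

\begin{corollary}
Fix $\gamma\in(0,1/2)$. For $m^{-\gamma}\le\eps\le\eps_0(\gamma)$ and large $m$, the randomized query complexity of $\eps$-Nash equilibrium in $m\times m$ zero-sum games is $\Theta\big(\frac m{\eps^2}\log\frac{\log m}{\eps}\big)$.
\end{corollary}

Within this range, the algorithm of~\cite{GK} is therefore optimal when $\eps$ is polynomially small in $m$, and is not optimal when $\eps=m^{-o(1)}$.

\section{Correlated Equilibrium}\label{sec:ce}

The algorithm of Theorem~\ref{thm:upper} keeps one counter per deviation, and a player has $m^m$ switching rules. For two players we get around this with the support expansion of Chen et al.~\cite{CDFGP}. We express each expansion step as the problem of finding a CCE in an auxiliary game with a bounded number of players and $O(m)$ actions.

\begin{theorem}\label{thm:ce}
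For every $\eps\in(0,1/2]$ there is a constant $C$, at most a tower of twos of height $O(1/\eps)$, with the following property. Given a two-player game with $m\ge3$ actions per player, a randomized algorithm makes at most $Cm\ln\ln m$ queries and, with probability at least $2/3$, outputs an $\eps$-CE that is uniform on a multiset of at most $C\ln^2m$ profiles.

For every sufficiently small fixed $\eps$, finding an $\eps$-CE of any support size requires $\Omega(m\log\log m)$ queries.
\end{theorem}

The lower bound is a case of Theorem~\ref{thm:lower}. For the upper bound, set $\delta=\eps/9$. In this section $O_\eps(\cdot)$ hides factors that depend only on $\eps$.

\subsection{One Expansion Step}

\begin{lemma}\label{lem:step}
For all $r\in\mathbb N$ and $\beta\in(0,1/2]$ there is $C'=C'(\eps,r,\beta)$ such that the following holds for every integer $k\ge C'\ln m$. Given $k$-uniform mixed strategies $y_1,\dots,y_r$ of player $2$, a randomized algorithm makes at most $C'm\ln\ln m$ queries and, with probability at least $1-2\beta$, correctly returns one of the following:
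\begin{enumerate}
\item[(i)] a $(\lceil r/\delta\rceil k^2)$-uniform $\eps$-CE;
\item[(ii)] $k$-uniform mixed strategies $z_1,\dots,z_r$ of player $2$ such that for every $x\in\Delta([m])$ there is $\phi(x)\in\Delta([m])$ with
\begin{equation}\label{eq:dual}
u_1(\phi(x),y_h)-u_1(x,y_h)+u_2(x,z_h)-u_2(x,y_h)>3\delta\quad\text{for all }h\in[r].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the set of $\lceil r/\delta\rceil$-uniform distributions on $[r]$. Every point of $\Delta([r])$ is within $\ell_1$-distance $\delta$ of $P$. For $p\in\Delta([r])$ write $y(p)=\sum_hp_hy_h$.

The auxiliary game has a \emph{mediator}, who chooses $(p,a)\in P\times[m]$, and $|P|+r$ \emph{inspectors}. The inspector indexed by $p'\in P$ chooses $f_{p'}\in[m]$ and gains
\[
\mathbf 1\{p=p'\}\,\big(u_1(f_{p'},y(p))-u_1(a,y(p))\big).
\]
The inspector indexed by $h\in[r]$ chooses $g_h\in[m]$ and gains
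\[
p_h\,\big(u_2(a,g_h)-u_2(a,y_h)\big).
\]
The mediator loses the sum $G((p,a),f,g)\in[-2,2]$ of these gains. Rescale all payoffs by $v\mapsto(2+v)/4$. A noisy query to the auxiliary game can be answered by drawing $h\sim p$ and $b\sim y_h$, and then making at most four queries to the original game.

There are $n'=1+|P|+r$ players, each with at most $|P|m$ actions. Use Theorem~\ref{thm:upper}, with failure probability $\beta$, to find a $k$-uniform $\delta/(4n')$-CCE. Let $\pi$ be the mediator's marginal, and let $\bar f$ and $\bar g$ be the tuples of the inspectors' marginals. Each inspector interacts only with the mediator, and the unscaled payoffs sum to zero. Adding the $n'$ equilibrium inequalities therefore gives
\begin{equation}\label{eq:saddle}
\max_{f,g}G(\pi,f,g)-\min_{(p,a)}G((p,a),\bar f,\bar g)\le\delta .
\end{equation}
The number $G(\pi,\bar f,\bar g)$ lies between this minimum and this maximum. Estimate it to within $\delta$, with failure probability $\beta$, using $O(\delta^{-2}\log(1/\beta))$ further queries.

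Suppose that the estimate is at most $7\delta$. Then the maximum in \eqref{eq:saddle} is at most $9\delta=\eps$. Return the law of the profile $(a,b)$ obtained by drawing $(p,a)\sim\pi$, then $h\sim p$, and then $b\sim y_h$. It is $(\lceil r/\delta\rceil k^2)$-uniform. The maximum in \eqref{eq:saddle} equals $\rho_1+\rho_2$, where
\begin{align*}
\rho_1&=\E_\pi\Big[\max_ju_1(j,y(p))-u_1(a,y(p))\Big],\\
\rho_2&=\sum_h\max_j\E_\pi\big[p_h\big(u_2(a,j)-u_2(a,y_h)\big)\big].
\end{align*}
Both are nonnegative, so both are at most $\eps$. Given $(p,a)$, the action $b$ has law $y(p)$, so no switching rule of player $1$ gains more than $\rho_1$. Given $h$, the action $b$ is independent of $a$, so no switching rule of player $2$ gains more than $\rho_2$. This is outcome (i).

Suppose instead that the estimate exceeds $7\delta$. Then the minimum in \eqref{eq:saddle} exceeds $5\delta$. Return $z_h=\bar g_h$. For $x\in\Delta([m])$ consider the function
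\[
p\mapsto\max_{j\in[m]}\sum_hp_h\big(u_1(j,y_h)-u_1(x,y_h)+u_2(x,z_h)-u_2(x,y_h)\big).
\]
It exceeds $5\delta$ on $P$ and is $2$-Lipschitz in the $\ell_1$ norm. Hence it exceeds $3\delta$ on all of $\Delta([r])$. The minimax theorem now provides a mixture $\phi(x)$ of the actions $j$ that satisfies \eqref{eq:dual}. This is outcome (ii).
\end{proof}

\subsection{Computation}

The next lemma bounds the number of times outcome (ii) can occur. It is the termination argument of~\cite{CDFGP}, in the form that we need, and we prove it in Appendix~\ref{app:ramsey}. The maps $\phi_t$ appear only in the analysis.

\begin{lemma}\label{lem:ramsey}
For every $K\in\mathbb N$ there is $t^*\in\mathbb N$, at most a tower of twos of height $O(K)$, with the following property. No two-player game admits mixed strategies $(y_I)_{I\subseteq[t^*]}$ and maps $\phi_1,\dots,\phi_{t^*}:\Delta([m])\to\Delta([m])$ such that
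\begin{equation}\label{eq:chain}
u_1(\phi_t(x),y_I)-u_1(x,y_I)+u_2(x,y_{I\cup\{t\}})-u_2(x,y_I)>3/K
\end{equation}
for all $t\in[t^*]$, $I\subseteq[t-1]$ and $x\in\Delta([m])$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Take $t^*$ from Lemma~\ref{lem:ramsey} with $K=\lceil1/\delta\rceil$, and set $\beta=1/(6t^*)$. Choose one integer $k=O_\eps(\log m)$ that is large enough for Lemma~\ref{lem:step} for every $r\le2^{t^*}$. Let $y_\emptyset$ be any pure action.

In step $t=1,\dots,t^*$, apply Lemma~\ref{lem:step} to the list $(y_I)_{I\subseteq[t-1]}$. In outcome (i), output the equilibrium and stop. In outcome (ii), let $y_{I\cup\{t\}}$ be the strategy returned for $y_I$, and continue.

With probability at least $2/3$, all the calls are correct. They cannot then all end in outcome (ii), since \eqref{eq:dual} would give \eqref{eq:chain}. So we output an $\eps$-CE that is uniform on $O_\eps(\log^2m)$ profiles, after $O_\eps(m\log\log m)$ queries. The hidden constants are at most triply exponential in $t^*/\eps$, so they are bounded by a tower of height $O(1/\eps)$.
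\end{proof}

By the lower bound of Soleymani et al.~\cite{SJFR}, the support size in Theorem~\ref{thm:ce} is also of optimal order in $m$ for every sufficiently small fixed $\eps$.

\section{Discussion}

Our results separate finding an equilibrium from checking one. In a two-player game, the largest regret under a given distribution can be estimated to within $\eps$ with $O(m/\eps^2)$ queries, by treating the pairs $(i,j)$ as arms in the median elimination algorithm~\cite{EMM}. A checker has to locate one profitable deviation. The proof of Theorem~\ref{thm:lower} shows that a solver may have to locate all of them.

Theorem~\ref{thm:upper} applies to any number of players, but the reduction of Section~\ref{sec:ce} is specific to two.

\medskip
\textbf{Open Question 1:} For fixed $\eps$, can an $\eps$-CE of a three-player game be found with $m(\log m)^{o(1)}$ queries?
\medskip

For two players, the constant in Theorem~\ref{thm:ce} is so large that the bound of~\cite{PR} is better unless $m$ is enormous in terms of $1/\eps$. The tower comes from Lemma~\ref{lem:ramsey}.

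\medskip
\textbf{Open Question 2:} Does Theorem~\ref{thm:ce} hold with $C=\exp(\mathrm{poly}(1/\eps))$?

\appendix

\section{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}

Each player $i$ runs exponential weights on $B_i$ for $T$ steps. In step $t$ the players draw a profile $a^t$ independently from their current distributions. Player $i$, whose distribution we denote by $w^t$, makes one noisy query at $(j,a^t_{-i})$ for each $j\in B_i$, and updates with the vector $g^t$ of answers. The regret bound for exponential weights~\cite[Theorem~2.2]{CL} states that, for every sequence of vectors in $[0,1]^{B_i}$ and every $j\in B_i$,
\[
\sum_{t=1}^T\big(g^t_j-\langle w^t,g^t\rangle\big)\le\sqrt{(T/2)\ln m}\le\delta T/2 .
\]
The variables $R^i_j(a^t)-(g^t_j-\langle w^t,g^t\rangle)$ are martingale differences in $[-2,2]$. By Azuma's inequality, their sum exceeds $\delta T/2$ with probability at most $e^{-\delta^2T/32}\le\beta/(nm)$. A union bound over $(i,j)$ shows that the uniform distribution on $a^1,\dots,a^T$ has the required property. \qed

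\section{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

By Ramsey's theorem there is $t^*$ such that every coloring of the $2K$-element subsets of $[t^*]$ with $(K+1)^{(K+1)^2}$ colors has a homogeneous set of size $4K$. By~\cite{ER}, we may take $t^*$ to be at most a tower of twos of height $O(K)$.

Suppose that \eqref{eq:chain} holds. Fix any $x_\emptyset\in\Delta([m])$. For nonempty $J\subseteq[t^*]$ with least element $t$, define $x_J=\phi_t(x_{J\setminus\{t\}})$. Color the set $\{s_1<\dots<s_{2K}\}$ by the table of integers
\[
\Big\lfloor K\,u_1\big(x_{\{s_{a+1},\dots,s_{a+b}\}},\,y_{\{s_1,\dots,s_a\}}\big)\Big\rfloor,\qquad0\le a,b\le K .
\]
Let $\{h_1<\dots<h_{4K}\}$ be homogeneous. Consider $I,J\subseteq\{h_1,\dots,h_{2K}\}$ of size at most $K$, where every element of $I$ precedes every element of $J$. We can complete $I\cup J$ to a $2K$-element set using $h_{2K+1},\dots,h_{4K}$. So for such pairs, $\lfloor Ku_1(x_J,y_I)\rfloor$ depends only on $|I|$ and $|J|$.

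Let $I_a$ consist of the first $a$ elements of $\{h_1,\dots,h_{2K}\}$, and $J_b$ of the last $b$. For $0\le a,b<K$, apply \eqref{eq:chain} with $I=I_a$, $t=h_{a+1}$ and $x=x_{J_b}$. Here $I\cup\{t\}=I_{a+1}$ and $\phi_t(x)=x_{J_b\cup\{t\}}$. By homogeneity, replacing $J_b\cup\{t\}$ with $J_{b+1}$ changes the first term of \eqref{eq:chain} by less than $1/K$. Therefore
\[
\big[u_1(x_{J_{b+1}},y_{I_a})-u_1(x_{J_b},y_{I_a})\big]+\big[u_2(x_{J_b},y_{I_{a+1}})-u_2(x_{J_b},y_{I_a})\big]>2/K .
\]
Sum over the $K^2$ pairs $(a,b)$. The first bracket telescopes in $b$ and the second in $a$, so each contributes at most $K$. This gives $2K>2K$, a contradiction. \qed

\end{document}
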